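# Sharp one-sided coverage exponents for the tail of truncated Pareto-like data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Pareto-like variable with extreme value index $\gamma_1$ is truncated on the right by an independent one with index $\gamma_2$. We determine how accurate one-sided confidence bounds can be for the tail ratio and the mean log-excess over a deterministic threshold. Let $k$ be the expected number of observed exceedances. We assume a uniform second-order condition with parameter $\tau_1<0$ and size $A$, where $\sqrt kA$ is bounded and $A$ is at least some power of $1/k$. We consider all bounds, possibly randomized, that lie within $O_{\mathbb P}(k^{-1/2})$ of their target. The smallest locally uniform coverage error is of order $\sqrt kA$ when $\gamma_1\ge\gamma_2$. When $\gamma_1<\gamma_2$, it is $\sqrt kA\,k^{-(1-\tau_1)\gamma_2/(2\gamma_1)}$, up to an arbitrarily small power of $k$. The optimal exponent therefore jumps at $\gamma_1=\gamma_2$. For the index $\gamma_1$ itself, the order is $\sqrt kA$ in both cases.

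## 1. Introduction

Let $\mathbf X$ and $\mathbf Y$ be independent positive random variables with continuous distribution functions (df's) $\mathbf F$ and $\mathbf G$. A pair is recorded only if $\mathbf X\le\mathbf Y$, an event of probability $p$. We condition on the number $n$ of recorded pairs. The data $(X_i,Y_i)$, $1\le i\le n$, are then independent with law $p^{-1}\mathbf 1(x\le y)\,d\mathbf F(x)\,d\mathbf G(y)$. We write $F$ for the df of $X_1$ and set
$$\mathcal C(y):=\mathbb P(X_1\le y\le Y_1)=p^{-1}\mathbf F(y)\overline{\mathbf G}(y).$$
The tails $\overline{\mathbf F}=1-\mathbf F$ and $\overline{\mathbf G}=1-\mathbf G$ are regularly varying with indices $-\alpha_1=-1/\gamma_1$ and $-\alpha_2=-1/\gamma_2$. Hence $\overline F$ is regularly varying with index $-1/\gamma:=-(\alpha_1+\alpha_2)$.

Extreme value inference in this model began with Gardes and Stupfler (2015). Benchaira, Meraghni and Necir (2016a), henceforth BMN, used the product-limit estimator $\mathbf F_n$ (Lynden-Bell, 1971; Woodroofe, 1985) to define the tail product-limit process
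$$\mathbf D_n(x)=\sqrt k\left(\frac{\overline{\mathbf F}_n(xX_{n-k:n})}{\overline{\mathbf F}_n(X_{n-k:n})}-x^{-1/\gamma_1}\right).$$
They assume $\gamma_1<\gamma_2$ and second-order conditions, with a rate function $\mathbf A_0$ such that $\sqrt k\mathbf A_0(n/k)=O(1)$. They then approximate $\mathbf D_n$ by a centered Gaussian process $\mathbf\Gamma$ plus a drift. Integration gives a Hill-type estimator with asymptotic variance
$$\gamma^2(1+\gamma_1/\gamma_2)\bigl(1+(\gamma_1/\gamma_2)^2\bigr)/(1-\gamma_1/\gamma_2)^3.\tag{1.1}$$

To first order, the drift is $\sqrt k$ times the gap between the true tail and its Pareto limit. For a threshold $u$, let $P$ be the law of $\mathbf X/u$ given $\mathbf X>u$, so that $\overline P(x)=\overline{\mathbf F}(ux)/\overline{\mathbf F}(u)$. Put
$$\theta=\theta(\mathbf F):=\int\psi\,dP,\qquad\text{where }\ \psi(x)=\mathbf 1(x>x_0)\ \text{ with } x_0>1,\quad\text{or}\quad\psi(x)=\log x.\tag{1.2}$$
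These are the tail ratio and the mean log-excess. The results of BMN say that the product-limit estimators of $\theta$ are asymptotically normal and correctly centered, even when the Pareto fit is biased.

We ask how far any procedure can improve on this. Can the condition $\gamma_1<\gamma_2$ be dropped? When it holds, how small can the error of the normal approximation be made? We measure this error by the coverage error of one-sided confidence bounds. If $A$ is the size of the second-order term and $\tau_1$ is the second-order parameter, the answer is governed by
$$\sqrt k\,A\,k^{-\nu},\qquad \nu:=\begin{cases}\dfrac{(1-\tau_1)\gamma_2}{2\gamma_1},&\gamma_1<\gamma_2,\\[2mm]0,&\gamma_1\ge\gamma_2.\end{cases}\tag{1.3}$$
Under the assumptions of Section 2, this is a local minimax lower bound. If $A$ is at least a power of $1/k$, randomized bounds attain it up to a constant when $\gamma_1\ge\gamma_2$, and up to an arbitrarily small power of $k$ when $\gamma_1<\gamma_2$. As $\gamma_2\downarrow\gamma_1$, the exponent $\nu$ tends to $(1-\tau_1)/2>1/2$, so the transition is discontinuous.

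Worms and Worms (2016) studied a deterministic threshold and suggested that the restriction $\gamma_1<\gamma_2$ cannot be avoided for their estimator. Later work introduced kernels (Benchaira et al., 2016b), bias reduction (Haouas et al., 2019) and parametric truncation laws (Mancer et al., 2021). These papers give first-order limits of particular estimators. We know of no earlier bound on coverage accuracy in this model. For complete data, Cheng and Peng (2001) and Haeusler and Segers (2007) studied the coverage of intervals based on Hill's estimator.

The closest earlier work is that of Hall and Jing (1995). They introduced minimax coverage error and showed that, for a mean, it is limited by the number of finite moments. Calonico et al. (2022) developed the criterion for local polynomial regression. In our model the weights $1/\mathcal C(X_i)$ have upper-tail moments of orders below $1+\gamma_2/\gamma_1$. A moment count would therefore suggest the rate $k^{-(\gamma_2/\gamma_1-1)/2}$, whose exponent vanishes continuously at $\gamma_1=\gamma_2$. The rate (1.3) is different because the second-order condition allows the far tail to be extrapolated, although $\gamma_1$ is unknown.

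Section 2 states the two bounds. Section 3 treats the index $\gamma_1$, and Section 4 evaluates the exponent for Burr's model. The proofs are in Section 5 and use two lemmas from the Appendix.

## 2. Main results

Fix $K>1$, $\beta>0$, $\alpha_2>0$ and a compact interval $\mathcal I\subset(0,\infty)$. Let $u$, $k$ and $A$ be deterministic sequences with $k\to\infty$ and $0<A\le K/\sqrt k$. Let $\mathcal P_n$ be the class of pairs $(\mathbf F,\mathbf G)$ of continuous df's such that, for some $\alpha\in\mathcal I$ and $d>0$,
$$|\overline P(x)-d\,x^{-\alpha}|\le A\,x^{-\alpha-\beta},\qquad x\ge1,\tag{2.1}$$
$$\overline{\mathbf G}(ux)\ge K^{-1}x^{-\alpha_2}\,\overline{\mathbf G}(u),\qquad x\ge1,\tag{2.2}$$
$$\mathbf F(u)\ge1/2,\qquad n\,\mathcal C(u)\overline{\mathbf F}(u)\ge k/K.\tag{2.3}$$
Taking $x=1$ in (2.1) gives $|d-1|\le A$.

**Remark 2.1.** Condition (2.1) is a uniform version of the second-order condition of BMN, with $\beta=-\tau_1/\gamma_1$. Their condition gives $\overline{\mathbf F}(x)=c_1x^{-\alpha_1}(1+a(x))$, where $|a|$ is regularly varying with index $-\beta$ (Hua and Joe, 2011, Lemma 3). If $|a|$ is asymptotically a power, then (2.1) holds with $A$ a multiple of $|a(u)|$. In general, Potter's inequalities give (2.1) with any smaller $\beta$.

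The lower bound is local at a fixed pair satisfying the following assumption.

**(H)** We have $u\to\infty$, $k=n\overline F(u)$ and $\overline{\mathbf G}(x)\sim c_2x^{-\alpha_2}$ with $c_2>0$. Moreover, (2.1) holds with $A/2$ in place of $A$ and with $\alpha=\alpha_1$, an interior point of $\mathcal I$.

Under (H), we set $\tau_1:=-\beta\gamma_1$. We denote by $\mathcal P_n^\circ$ the set of pairs in $\mathcal P_n$ that have this same $\mathbf G$ and satisfy $|\alpha-\alpha_1|\le1/\log k$.

A *bound* is any statistic $U_n$, possibly randomized. Its coverage error at level $q\in(0,1)$ is
$$\operatorname{err}(U_n):=|\mathbb P(\theta\le U_n)-q|.$$
Choosing $U_n=\pm\infty$ by tossing a coin gives exact coverage, so some restriction is needed. We call $U_n$ *informative* if, at the fixed pair in (H) and for some $M_0<\infty$,
$$\liminf_{n\to\infty}\mathbb P\bigl(\sqrt k\,|U_n-\theta|\le M_0\bigr)>0.$$

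**Theorem 2.1.** *Assume (H) and let $\theta$ be as in (1.2). For every level $q$ and every informative bound $U_n$, there is $c>0$ such that, for all large $n$,*
$$\sup_{\mathcal P_n^\circ}\operatorname{err}(U_n)\ge c\,\sqrt k\,A\,k^{-\nu}.$$

The bound $U_n$ may use the whole sample, random thresholds, resampling and full knowledge of $\mathbf G$. Taking $q=1/2$ gives a first-order consequence.

**Corollary 2.1.** *Assume (H), $\gamma_1\ge\gamma_2$ and $\liminf\sqrt kA>0$. There is no estimator $\widehat\theta$, with a standard error $\widehat s=O_{\mathbb P}(k^{-1/2})$, such that $(\widehat\theta-\theta)/\widehat s$ converges in law to $\mathcal N(0,1)$ uniformly over $\mathcal P_n^\circ$.*

We now construct bounds that match Theorem 2.1. The construction depends on an integer $J\ge2$, a cutoff $T>2^J$, an integer $L$ and a number $\eta\in(0,1]$. For the tail ratio we also require $T>x_0$.

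Put $L_0=\lceil L^{2/3}\rceil$ and split the sample into blocks $l=0,\dots,L+2L_0$, each of size $m=\lfloor n/(1+L+2L_0)\rfloor$. Within block $l$, define $R(y):=\#\{i:X_i\le y\le Y_i\}$ and
$$\widehat{\mathbf F}_l(y):=\prod_{y<X_i\le uT}\Bigl(1-\frac1{R(X_i)}\Bigr),\qquad \xi_l(\varphi):=\int_{(u,uT]}\varphi(y/u)\,d\widehat{\mathbf F}_l(y).$$
Thus $\widehat{\mathbf F}_l$ is the Lynden-Bell estimator of $\mathbf F/\mathbf F(uT)$.

*Extrapolation.* From block $0$, compute $b_1=\xi_0(\mathbf 1_{(1,2]})$, $b_2=\xi_0(\mathbf 1_{(2,4]})$ and $\widehat r=b_1/b_2$, which estimates $2^\alpha$. For $\varphi\in\{1,\psi\}$, define $H_\varphi$ on $(1,\infty)$ by
$$H_\varphi(2^\alpha):=\frac1{2^\alpha-1}\int_1^\infty\varphi(Ty)\,\alpha y^{-\alpha-1}dy.$$
Explicitly, $H_\varphi(r)=1/(r-1)$ for the constant and the indicator, while $H_{\log}(r)=(\log T+\log2/\log r)/(r-1)$. Write the Taylor polynomial of $H_\varphi$ of degree $J-1$ at $\widehat r$ as $\sum_{j<J}a_jr^j$, and set
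$$\widetilde\varphi:=\varphi\,\mathbf 1_{(1,T]}+\sum_{j=0}^{J-1}a_j\mathbf 1_{(T2^{-j-1},\,T2^{-j}]},\qquad \xi_l:=\bigl(\xi_l(\widetilde1),\xi_l(\widetilde\psi)\bigr)^{\top}.$$
The $J$ cells just below $T$ stand in for the whole tail beyond $T$.

*Standardization.* Let $\overline\xi$ and $S$ be the empirical mean and covariance matrix of $\xi_1,\dots,\xi_{L_0}$. Put
$$\widehat\Sigma:=S/L+(\eta b_1^2/k)\,I.$$

*Randomization.* Draw an independent Poisson variable $N$ with mean $L$, and set $w_l=\widehat\Sigma^{-1/2}(\xi_{L_0+l}-\overline\xi)/L$ for $1\le l\le N$. Let $\phi$ be the standard normal density on $\mathbb R^2$. Draw $Z$ from the density proportional to the positive part of
$$\mathcal K:=\prod_{l=1}^N(1-w_l\cdot\nabla)\,\phi,\tag{2.4}$$
and put $\widehat\mu:=\overline\xi+\widehat\Sigma^{1/2}Z$.

*Inversion.* With $e_t:=(-t,1)^\top$, let $U_n^*$ be the root $t$ of
$$e_t^\top\widehat\mu+z_q\,(e_t^\top\widehat\Sigma e_t)^{1/2}=0,\qquad z_q:=\Phi^{-1}(q).\tag{2.5}$$
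If a step is undefined, or the root is not unique, set $U_n^*=0$.

The use of a pilot sample follows Stein (1945), and the inversion is that of Fieller (1954). The Fourier transform of (2.4) contains the product used by McLeish (1974), which is also the Poisson estimator of an exponential (Beskos et al., 2006). Sampling from the positive part of a signed kernel is used by Lou et al. (2024) to transform one statistical model into another.

**Theorem 2.2.** *Let $M>0$ and $J\ge8(M+1)$. The following bounds hold for all large $n$ and all pairs in $\mathcal P_n$, with $C$ independent of $n$ and of the pair.*

*(i) If $T$ is fixed, $L=\lceil\sqrt k\,\rceil$ and $\eta=1$, then*
$$\operatorname{err}(U_n^*)\le C\bigl(\sqrt kA+k^{-M}\bigr).$$

*(ii) Suppose $\min\mathcal I>\alpha_2$. Let $T=k^\kappa$, $L=\lceil k^\lambda\rceil$ and $\eta=1/\log k$, where $\kappa>0$, $0<\lambda\le1/2$ and $\lambda+2\kappa\alpha_2<1$. Then, with $\alpha$ as in (2.1),*
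$$\operatorname{err}(U_n^*)\le C\bigl(\sqrt kA\,k^{-\kappa(\alpha+\beta)}(\log k)^{3/2}+k^{-M}\bigr).$$

*In both cases $\sqrt k(U_n^*-\theta)=O_{\mathbb P}(1)$ uniformly over $\mathcal P_n$. In case (ii), at a pair satisfying (H),*
$$\sqrt k(U_n^*-\theta)\overset{\mathcal D}\to\mathcal N(z_qs_\psi,s_\psi^2),\qquad s_\psi^2:=\frac\gamma{\gamma_1^2}\int_1^\infty(\psi(x)-\theta_\infty)^2x^{\alpha_2-\alpha_1-1}dx,$$
*where $\theta_\infty:=\int_1^\infty\psi(x)\alpha_1x^{-\alpha_1-1}dx$.*

**Corollary 2.2.** *Assume (H) and $A\ge k^{-M}$ for some $M$. If $\gamma_1\ge\gamma_2$, some informative bound has coverage error $O(\sqrt kA)$ uniformly over $\mathcal P_n^\circ$. If $\gamma_1<\gamma_2$, then for each $\delta>0$ some informative bound has coverage error $O(\sqrt kA\,k^{-\nu+\delta})$ uniformly over $\mathcal P_n^\circ$. Hence the exponent in Theorem 2.1 is sharp.*

**Remark 2.2.** Direct integration shows that $s_\psi^2$ equals (1.1) for $\psi=\log$, and equals the variance of $\mathbf\Gamma(x_0)$ for the tail ratio. The accuracy in (ii) is thus obtained at the same asymptotic variance as in BMN. The construction uses neither $\gamma_1$, $\tau_1$ nor $A$, and it needs only a lower bound on $\gamma_2$.

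## 3. Tail index estimation

For $\psi=\log$, condition (2.1) gives
$$\theta=\int_1^\infty x^{-1}\overline P(x)\,dx=1/\alpha+O(A).\tag{3.1}$$
A bound for $\theta$ is therefore also a bound for the index $1/\alpha$. For this target there is no transition at $\gamma_1=\gamma_2$.

**Theorem 3.1.** *Define coverage error and informativeness with $1/\alpha$ in place of $\theta$. Under (H), for any $\gamma_1,\gamma_2>0$, every informative bound satisfies*
$$\liminf_{n\to\infty}\,(\sqrt kA)^{-1}\sup_{\mathcal P_n^\circ}\operatorname{err}(U_n)>0.$$
*The bound of Theorem 2.2 (i), with $\psi=\log$, is informative and has coverage error $O(\sqrt kA+k^{-M})$ uniformly over $\mathcal P_n$.*

**Remark 3.1.** The alternatives used for this theorem are of the type introduced by Hall and Welsh (1984). When $\gamma_1<\gamma_2$, the gain $k^{-\nu}$ is available for the mean log-excess but not for its limit $\gamma_1$.

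## 4. Illustration with Burr's model

The simulations of BMN use $\overline{\mathbf F}(x)=(1+x^4)^{-1/(4\gamma_1)}$ and $\overline{\mathbf G}(x)=(1+x^4)^{-1/(4\gamma_2)}$, for which $p=\gamma_2/(\gamma_1+\gamma_2)$. Here $\beta=4$, and we may take $A$ to be a multiple of $u^{-4}$. Corollary 2.2 applies when $n^\epsilon\le k=O(n^{8\gamma/(8\gamma+1)})$ for some $\epsilon>0$.

For $p>1/2$ we have $\nu=(1+4\gamma_1)p/(2-2p)$. Table 1 gives its values. They are asymptotic exponents, not simulation results.

| | $p\le0.5$ | $p\downarrow0.5$ | $p=0.7$ | $p=0.8$ | $p=0.9$ |
|---|---|---|---|---|---|
| $\gamma_1=0.6$ | 0 | 1.7 | 3.97 | 6.8 | 15.3 |
| $\gamma_1=0.8$ | 0 | 2.1 | 4.9 | 8.4 | 18.9 |

Table 1. The exponent $\nu$ for Burr's model.

## 5. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. We write $d_{TV}$ for total variation distance and $\preceq$ for the usual order on symmetric matrices.

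### 5.1. Proof of Theorem 2.1

We first find a law under which $U_n$ often falls just above $\theta$. We then move $\theta$ past these values while barely changing the law of the sample.

*Step 1: a path of distributions.* Let $|t|\le t_0$, where the constant $t_0$ is chosen below, and put $s=t/\sqrt k$. For a function $g\ge0$ vanishing on $(0,1]$, let $\mathbf F_{t,g}$ have density proportional to
$$\max(1,y/u)^s\,\bigl(1+g(y/u)\bigr)$$
with respect to $\mathbf F$. We keep $\mathbf G$ fixed. The law of an observed pair is then reweighted by the same function of its first coordinate. Let $\mathbb P_{t,g}$ be the law of the sample together with any auxiliary randomization. We omit the index $g$ when $g=0$. All limits below are uniform in $|t|\le t_0$.

Integration by parts gives
$$\int_x^\infty y^s\,dP(y)=x^s\overline P(x)+s\int_x^\infty y^{s-1}\overline P(y)\,dy.\tag{5.1}$$
By (H), the right side equals $d\,\alpha_1(\alpha_1-s)^{-1}x^{s-\alpha_1}$, with an error of at most $(1+o(1))(A/2)x^{s-\alpha_1-\beta}$. Its value at $x=1$ tends to one. Hence the excess law $P_t$ satisfies (2.1) with index $\alpha_1-s$ and with $2A/3$ in place of $A$.

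Dominated convergence gives $np^{-1}\overline{\mathbf G}(u)\overline{\mathbf F}(u)\sim(\gamma_1/\gamma)k$. If $\int g\,dP_t\to0$, the reweighting changes $p$, $\mathbf F(u)$ and $\overline{\mathbf F}(u)$ by factors tending to one, so (2.3) holds for $\mathbf F_{t,g}$. Condition (2.2) holds by (H). Moreover, the observed marginal $F_t$ satisfies
$$n\,dF_t(ux)\le Ck\,x^{-\alpha_2}\,dP_t(x),\qquad x>1.\tag{5.2}$$

Set $f(t):=\sqrt k\,(\theta(\mathbf F_t)-\theta(\mathbf F))$. Then
$$f'(t)=\operatorname{Cov}_{P_t}(\psi,\log)\to a>0,$$
where $a=x_0^{-\alpha_1}\log x_0$ for the tail ratio and $a=\gamma_1^2$ for $\psi=\log$. Choose $t_0=2(M_0+1)/a$. For large $n$ we have $a/2\le f'\le2a$, and the range of $f$ contains $[-M_0-1,M_0+1]$.

*Step 2: the bound puts mass just above its target.* Let $V:=\sqrt k(U_n-\theta(\mathbf F))$. We claim that there is $c_0>0$ such that, for large $n$ and every $\Delta\in(0,1]$, some $|t|\le t_0$ satisfies
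$$\mathbb P_t\bigl(f(t)<V<f(t)+\Delta\bigr)\ge c_0\Delta.\tag{5.3}$$

Put $\ell_i=\log^+(X_i/u)$. By (5.2), $n\mathbb E_0[\ell_1^2e^{|s|\ell_1}]\le Ck$. Since $\log y\le y-1$,
$$\log\frac{d\mathbb P_t}{d\mathbb P_0}\ge s\sum_{i=1}^n(\ell_i-\mathbb E_0\ell_i)-n\mathbb E_0\bigl[e^{s\ell_1}-1-s\ell_1\bigr]\ge s\sum_{i=1}^n(\ell_i-\mathbb E_0\ell_i)-Ct_0^2.$$
By informativeness and Chebyshev's inequality, we may choose $M_1$ so large that the event
$$E:=\Bigl\{|V|\le M_0,\ \Bigl|\sum_i(\ell_i-\mathbb E_0\ell_i)\Bigr|\le M_1\sqrt k\Bigr\}$$
has $\mathbb P_0$-probability bounded away from zero. On $E$, the likelihood ratio is at least $e^{-t_0M_1-Ct_0^2}$. Also on $E$, the set $\{t:V-\Delta<f(t)<V\}$ has length at least $\Delta/(2a)$. By Fubini's theorem, the integral over $[-t_0,t_0]$ of the left side of (5.3) is at least $c\Delta$. This proves the claim.

*Step 3: reduction to two points.* Suppose that for some $\Delta\in(0,1]$ and each $|t|\le t_0$ we can find $g$ such that $(\mathbf F_{t,g},\mathbf G)\in\mathcal P_n^\circ$ and
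$$\sqrt k\bigl(\theta(\mathbf F_{t,g})-\theta(\mathbf F_t)\bigr)\ge\Delta,\qquad d_{TV}(\mathbb P_t,\mathbb P_{t,g})\le c_0\Delta/2.\tag{5.4}$$
With $t$ as in (5.3), we get
$$\mathbb P_t\bigl(\theta(\mathbf F_t)\le U_n\bigr)-\mathbb P_{t,g}\bigl(\theta(\mathbf F_{t,g})\le U_n\bigr)\ge c_0\Delta/2.$$
One of the two coverage errors is therefore at least $c_0\Delta/4$.

For a single observation, the total variation distance is at most $\mathbb E_t\,g(X_1/u)$, and the chi-square divergence is at most $\mathbb E_t\,g^2(X_1/u)$. Subadditivity, Pinsker's inequality and (5.2) yield
$$d_{TV}(\mathbb P_t,\mathbb P_{t,g})\le C\min\Bigl\{k\int g\,x^{-\alpha_2}dP_t,\ \Bigl(k\int g^2x^{-\alpha_2}dP_t\Bigr)^{1/2}\Bigr\}.\tag{5.5}$$

*Step 4: choice of $g$.* Fix $x_1>1$ with $\psi(x_1)>\theta_\infty$. We take $g$ supported in an interval $(x_1,y]$ with $\log y=O(\log k)$, and normalized so that
$$\int g\,dP_t=\pi_n:=\frac A{4K}\,y^{-\alpha_1-\beta}.$$
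Since $y^s\to1$, we have $\int_x^\infty g\,dP_t\le(A/3)x^{s-\alpha_1-\beta}$ for all $x\ge1$. The new excess tail is
$$\frac{\overline P_t(x)+\int_x^\infty g\,dP_t}{1+\pi_n},$$
so the new pair belongs to $\mathcal P_n^\circ$. Furthermore,
$$\theta(\mathbf F_{t,g})-\theta(\mathbf F_t)=\frac{\int(\psi-\theta(\mathbf F_t))\,g\,dP_t}{1+\pi_n}\ge c_*\pi_n,$$
where $c_*\in(0,1]$ does not depend on $y$. We take $\Delta=c_*\sqrt k\,\pi_n\le1$. It remains to obtain the second inequality in (5.4). Let $B$ be a large constant.

If $\gamma_1<\gamma_2$, take $y=2Bk^{\gamma_2/2}$ and let $g$ be a multiple of $\mathbf 1_{(y/2,y]}$. The first bound in (5.5) is at most
$$Ck(y/2)^{-\alpha_2}\pi_n\le CB^{-\alpha_2}\Delta.$$
This is below $c_0\Delta/2$ when $B$ is large. Since $(\alpha_1+\beta)\gamma_2/2=\nu$, the number $\Delta$ is a constant multiple of $\sqrt kA\,k^{-\nu}$.

If $\gamma_1\ge\gamma_2$, take $y=B$ and
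$$g(x)=\pi_n\,x^{\alpha_2}\mathbf 1_{(x_1,B]}(x)/v_t,\qquad v_t:=\int_{x_1}^Bx^{\alpha_2}dP_t\to\alpha_1\int_{x_1}^Bx^{\alpha_2-\alpha_1-1}dx.$$
The second bound in (5.5) is at most $C\Delta/\sqrt{v_t}$. The limit of $v_t$ tends to infinity with $B$, because $\alpha_2\ge\alpha_1$. Thus (5.4) holds for a large fixed $B$, and $\Delta$ is a constant multiple of $\sqrt kA$. $\square$

### 5.2. Proof of Theorem 2.2

Call a quantity *negligible* if it is $O(k^{-j})$ for every $j$, uniformly over $\mathcal P_n$. Put
$$b:=\overline{\mathbf F}(u)/\mathbf F(uT),\qquad\sigma:=b/\sqrt k,\qquad h(x):=1+\log x,\qquad r:=2^\alpha.$$
In both cases of the theorem,
$$\int_1^Th^2x^{\alpha_2}dP\le C,\qquad L\,h^2(T)\,T^{2\alpha_2}\le k,\qquad L\le2\sqrt k.\tag{5.6}$$
Hence Lemma 6.1 applies.

*Step 1: the extrapolation error.* By (2.1),
$$P(1,2]=d(1-1/r)+O(A),\qquad P(2,4]=d(1-1/r)/r+O(A).$$
Lemma 6.1 and Markov's inequality show that, outside an event of negligible probability,
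$$|\widehat r-r|\le Ck^{-1/8},\qquad c\le b_1/b\le C.$$
We condition on such an outcome of block $0$. Then $|a_j|\le Ch(T)$. The correction cells lie above $T2^{-J}$, so $|\widetilde\varphi|\le Ch$.

From (2.1) and an integration by parts,
$$\int_T^\infty\varphi\,dP=d\,T^{-\alpha}(r-1)H_\varphi(r)+O\bigl(h(T)AT^{-\alpha-\beta}\bigr),$$
$$P(T2^{-j-1},T2^{-j}]=d\,T^{-\alpha}(r-1)r^j+O\bigl(AT^{-\alpha-\beta}\bigr).$$
Taylor's theorem gives $|H_\varphi(r)-\sum_ja_jr^j|\le Ch(T)k^{-J/8}$. Therefore
$$\Bigl|\int\widetilde\varphi\,dP-\int\varphi\,dP\Bigr|\le Ch(T)\bigl(AT^{-\alpha-\beta}+k^{-J/8}\bigr).$$
Let $\mu$ be the conditional mean of $\xi_1$. By Lemma 6.1,
$$|\mu-b\,(1,\theta)^\top|\le C\sigma\epsilon_n,\qquad\epsilon_n:=\sqrt k\,h(T)\bigl(AT^{-\alpha-\beta}+k^{-J/8}\bigr)\le C.\tag{5.7}$$

*Step 2: the covariance matrix.* The vectors $\zeta_l:=(\xi_l-\mu)/(\sigma\sqrt L)$ are conditionally independent, identically distributed and centered. By Lemma 6.1, their moments of each order are bounded. Let $\Sigma$ be their covariance matrix, and let $\overline\zeta$ be the mean of the first $L_0$ of them.

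Since $L_0\ge L^{2/3}$, the Marcinkiewicz–Zygmund inequality shows that, outside an event of negligible probability,
$$|\overline\zeta|\le L^{-1/4},\qquad\|S/(\sigma^2L)-\Sigma\|\le CL^{-1/4}.$$
We also condition on such an outcome of blocks $1,\dots,L_0$. As $L^{-1/4}=o(\eta)$,
$$\Sigma+\overline\zeta\,\overline\zeta^\top+c\eta I\preceq\widehat\Sigma/\sigma^2\preceq CI.\tag{5.8}$$

*Step 3: the law of $\widehat\mu$.* The event $N>L+L_0$ has negligible probability, so we may argue as if there were infinitely many blocks. The points $w_l$ then form a Poisson process. Its intensity $Q$ is $L$ times the law of $\sigma\widehat\Sigma^{-1/2}(\zeta-\overline\zeta)/\sqrt L$, where $\zeta$ is a fresh copy of $\zeta_1$. By (5.8),
$$\int w\,dQ=\widehat\Sigma^{-1/2}(\mu-\overline\xi),\qquad\int ww^\top dQ\preceq(1-c\eta)I.$$

We have $|w|\le C|\zeta-\overline\zeta|/\sqrt{\eta L}$. The moment bounds therefore show that $\int_{|w|>L^{-1/3}}(1+|w|)\,dQ$ is negligible. Deleting the points with $|w|>L^{-1/3}$ thus changes the law of $Z$ and the vector $\int w\,dQ$ by negligible amounts.

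Apply Lemma 6.2 to the remaining points. Its error bound is $C\eta^{-1}\exp(-c\eta^3L^{2/9})$, which is negligible. We conclude that the conditional law of $\widehat\mu$ is within a negligible total variation distance of $\mathcal N(\mu,\widehat\Sigma)$.

*Step 4: coverage.* The map $t\mapsto(e_t^\top\widehat\Sigma e_t)^{1/2}$ is Lipschitz with constant $\widehat\Sigma_{11}^{1/2}\le Cb/\sqrt k$. By (5.7) and Step 3, $|\widehat\mu_1/b-1|\le k^{-1/4}$ outside an event of negligible probability. The left side of (2.5) is then strictly decreasing, with slope $-b(1+o(1))$. Its root is unique, and $t\le U_n^*$ if and only if the left side is nonnegative at $t$. Hence, up to a negligible term, the conditional probability of $\{t\le U_n^*\}$ is
$$\Phi\Bigl(z_q+\frac{e_t^\top\mu}{(e_t^\top\widehat\Sigma e_t)^{1/2}}\Bigr).\tag{5.9}$$

Since $e_\theta^\top(1,\theta)^\top=0$, relations (5.7) and (5.8) bound the fraction at $t=\theta$ by $C\eta^{-1/2}\epsilon_n$. As $J\ge8(M+1)$, this proves (i) and (ii).

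The same slope estimate gives
$$\sqrt k(U_n^*-\theta)=(1+o_{\mathbb P}(1))\,\sigma^{-1}\bigl\{e_\theta^\top\widehat\mu+z_q(e_\theta^\top\widehat\Sigma e_\theta)^{1/2}\bigr\},$$
which is uniformly $O_{\mathbb P}(1)$. In case (ii), we have $\epsilon_n\to0$ and $\widehat\Sigma/\sigma^2-\Sigma\to0$. Under (H), $\theta\to\theta_\infty$. The last part of Lemma 6.1, applied to $\widetilde\psi-\theta_\infty\widetilde1$, then gives $e_\theta^\top\Sigma e_\theta\to s_\psi^2$. The limit law follows. $\square$

### 5.3. Proof of Corollary 2.2

If $\gamma_1\ge\gamma_2$, use Theorem 2.2 (i). Otherwise, apply (ii) on a small interval around $\alpha_1$, with $\kappa$ close to $\gamma_2/2$ and $\lambda$ small. On $\mathcal P_n^\circ$ we have $k^{-\kappa\alpha}\le e^\kappa k^{-\kappa\alpha_1}$. In both cases, a large $J$ makes the additive term smaller than the main one. $\square$

### 5.4. Proof of Theorem 3.1

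The upper bound follows from (3.1) and (5.7)–(5.9), with $t=1/\alpha$ and $\eta=1$. Informativeness follows from (3.1) and Theorem 2.2.

For the lower bound, Steps 1–3 of Section 5.1 apply to the target $1/\alpha$, with $f(t)=\sqrt k\,((\alpha_1-s)^{-1}-\gamma_1)$ and $a=\gamma_1^2$. Take
$$g(x)=\bigl((x/B)^{\epsilon}-1\bigr)^+,\qquad\epsilon=\delta A,$$
where $B>1$ and $\delta>0$ are constants. The new index is $\alpha'=\alpha_1-s-\epsilon$.

We check (2.1). For $x\ge B$, formula (5.1), applied to $P_t$ with exponent $\epsilon$, gives
$$\Bigl|\int_x^\infty(1+g)\,dP_t-d'x^{-\alpha'}\Bigr|\le(1+o(1))\tfrac23A\,x^{-\alpha'-\beta},$$
where $d'=d_tB^{-\epsilon}(\alpha_1-s)/\alpha'$ and $d_t$ is the constant in (2.1) for $P_t$. For $1\le x\le B$, the left side is at most $\tfrac23Ax^{-\alpha'-\beta}+C_B\epsilon$. This holds because both $\int g\,dP_t$ and $d'x^{-\alpha'}-d_tx^{s-\alpha_1}$ are $O(\epsilon)$ there. The normalizing constant is at least one. Hence (2.1) holds if $\delta$ is small enough, depending on $B$.

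The first inequality in (5.4) holds with $\Delta=c\sqrt k\,\epsilon$, which is at most one for small $\delta$. Since $g(x)\le\epsilon x^\epsilon\log x\,\mathbf 1(x>B)$, the second bound in (5.5) is at most $CB^{-\alpha_2/2}\Delta$. Choosing first $B$ and then $\delta$ gives (5.4), with $\Delta$ a constant multiple of $\sqrt kA$. $\square$

**Concluding notes**

The two regimes in (1.3) have different causes. When $\gamma_1\ge\gamma_2$, the integral $\int^\infty x^{\alpha_2}dP$ diverges. A perturbation within a fixed multiple of the threshold then moves the target more than it moves the law of the sample. When $\gamma_1<\gamma_2$, the perturbation that matters lies near $uk^{\gamma_2/2}$, where one observation would weigh as much as a standard error. The second-order condition leaves very little freedom that far out, which explains the jump.

For $\gamma_1<\gamma_2$ we have determined the exponent, but not a possible subpolynomial factor. The attaining procedure is randomized and serves to prove sharpness. We make no claim about its behavior in small samples, nor that a nonrandomized procedure can match it. Finally, the results concern one-sided bounds, and hence each tail of an equal-tailed interval. They do not cover the total error of a two-sided interval, where cancellation may occur.

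## 6. Appendix

**Lemma 6.1.** *Let $(\mathbf F,\mathbf G)\in\mathcal P_n$, assume (5.6), and let $\varphi$ be a Borel function supported in $(1,T]$ with $|\varphi|\le Ch$. Then, for each block,*
$$\xi_l(\varphi)-b\int\varphi\,dP=\sigma\sqrt L\,(\chi+\varrho),$$
*where $\mathbb E\chi=0$ and, for every $j\ge1$, $\mathbb E|\chi|^j\le C_j$ and $\mathbb E|\varrho|^j$ is negligible.*

*Suppose further that (H) holds, $\alpha_1>\alpha_2$ and $T\to\infty$. Suppose also that $\varphi$ agrees on $(1,T2^{-J}]$ with a fixed piecewise continuous function $\varphi_0$. Then, uniformly over such $\varphi$,*
$$\mathbb E\chi^2\to\frac\gamma{\gamma_1^2}\int_1^\infty\varphi_0^2(x)\,x^{\alpha_2-\alpha_1-1}dx.$$

*Proof.* Work on $(u,uT]$. Let $\mathbf F^\circ=\mathbf F/\mathbf F(uT)$ and $d\Lambda=d\mathbf F/\mathbf F$. Let $\mathcal N$ be the counting measure of the $X_i$ in the block. Put
$$W=\widehat{\mathbf F}_l/\mathbf F^\circ\in[0,2],\qquad d\mathcal H=d\mathcal N/R-d\Lambda.$$
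Then $dW=W\,d\mathcal H$ and $W(uT)=1$, so $W(x)=1-\int_{(x,uT]}W\,d\mathcal H$. Also $d\widehat{\mathbf F}_l=\mathbf F^\circ W\,d\mathcal H+W\,d\mathbf F^\circ$. Fubini's theorem gives
$$\xi_l(\varphi)-b\int\varphi\,dP=\int W\varphi^*\,d\mathcal H,\qquad\varphi^*(y):=\varphi(y/u)\mathbf F^\circ(y)-\int_u^y\varphi(x/u)\,d\mathbf F^\circ(x),$$
and $|\varphi^*(ux)|\le Ch(x)$.

Given the $Y_i$, the $X_i$ are independent with df's $\mathbf F(\cdot\wedge Y_i)/\mathbf F(Y_i)$. Hence $d\mathcal M=d\mathcal N-R\,d\Lambda$ defines a martingale as $y$ decreases, and $W$ and $R$ are predictable (cf. Keiding and Gill, 1990). With $R^+:=\mathbf 1(R>0)/R$, define
$$\sigma\sqrt L\,\chi:=\int W\varphi^*R^+d\mathcal M,\qquad\sigma\sqrt L\,\varrho:=-\int W\varphi^*\mathbf 1(R=0)\,d\Lambda.$$

The variable $R(y)$ is binomial with parameters $m$ and $\mathcal C(y)$. Since $\mathbb E[\{(R+1)\cdots(R+j)\}^{-1}]\le(m\mathcal C)^{-j}$, we have $\mathbb E(R^+)^j\le C_j(m\mathcal C)^{-j}$. By (2.2) and (2.3),
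$$m\,\mathcal C(ux)\ge\frac{c\,k\,x^{-\alpha_2}}{Lb},\qquad d\Lambda(ux)\le2b\,dP(x),\qquad b\le1.$$

We use Rosenthal's inequality for point process martingales (Wood, 1999). For predictable $v$ and $j\ge2$, it states that
$$\mathbb E\Bigl|\int v\,d\mathcal M\Bigr|^j\le C_j\,\mathbb E\Bigl(\int v^2R\,d\Lambda\Bigr)^{j/2}+C_j\,\mathbb E\int|v|^jR\,d\Lambda.$$
For even $j$, this and Minkowski's inequality give
$$\mathbb E|\chi|^j\le C_j\Bigl(\int_1^Th^2x^{\alpha_2}dP\Bigr)^{j/2}+C_j\Bigl(\frac{Lh^2(T)T^{2\alpha_2}}k\Bigr)^{j/2-1}\int_1^Th^2x^{\alpha_2}dP.$$
The right side is bounded by (5.6). The same conditions give $m\mathcal C(y)\ge c\sqrt{k/L}\ge ck^{1/4}$ on $(u,uT]$. Thus $\mathbb P(R(y)=0)\le\exp(-ck^{1/4})$, and Minkowski's inequality proves the assertion about $\varrho$.

For the last part, write
$$\mathbb E\chi^2=\frac k{Lb^2}\int(\varphi^*)^2\,\mathbb E[W^2R^+]\,d\Lambda.$$
Now $b\to0$. Uniformly for $x$ in bounded sets,
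$$m\,\mathcal C(ux)\sim\frac{\gamma_1}\gamma\,\frac{kx^{-\alpha_2}}{Lb}\to\infty,\qquad\varphi^*(ux)\to\varphi_0(x),\qquad d\Lambda(ux)=(1+o(1))\,b\,dP(x).$$
The first part, applied to $\mathbf 1_{(1,T]}$, gives $1-\widehat{\mathbf F}_l(u)=O_{\mathbb P}(b)$. So $W\to1$ uniformly in probability. Also $m\mathcal CR^+$ tends to one in probability and is bounded in $L^2$. It follows that $m\mathcal C\,\mathbb E[W^2R^+]\to1$ uniformly on bounded sets.

With respect to $P$, the integrand is at most $Ch^2x^{\alpha_2}$. This function is uniformly integrable because $\overline P(x)\le2x^{-\alpha_1}$ and $\alpha_1>\alpha_2$. Finally, $P$ converges weakly to the Pareto law, which gives the stated limit. $\square$

**Lemma 6.2.** *Let $0<\eta\le1/2$ and $0<\delta\le1$. Let $Q$ be a finite measure on $\{w\in\mathbb R^2:|w|\le\delta\}$ with $\int ww^\top dQ\preceq(1-2\eta)I$, and put $\mu=\int w\,dQ$. Let $(w_l)$ be a Poisson process with intensity $Q$, define $\mathcal K$ by (2.4), and draw $Z$ from $\mathcal K^+/\int\mathcal K^+$. Then, with absolute constants,*
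$$d_{TV}\bigl(\mathcal L(Z),\mathcal N(\mu,I)\bigr)\le C\eta^{-1}\exp(-c\eta^3\delta^{-2/3}).$$

*Proof.* For $z=x+i\omega\in\mathbb C^2$, put $\Pi(z)=\prod_l(1+z\cdot w_l)$, where the dot product is bilinear. Integration by parts gives $\int e^{z\cdot y}\mathcal K(y)\,dy=e^{z\cdot z/2}\Pi(z)$. Hence $\int\mathcal K=1$ and, for every $x\in\mathbb R^2$,
$$\mathcal K(y)=(2\pi)^{-2}\int e^{-z\cdot y+z\cdot z/2}\,\Pi(z)\,d\omega.\tag{6.1}$$
The exponential formula for Poisson processes yields
$$\mathbb E\Pi(z)=e^{z\cdot\mu},\qquad\mathbb E|\Pi(z)e^{-z\cdot\mu}|^2=\exp\int|z\cdot w|^2dQ\le e^{(1-\eta)|z|^2}.$$
Use (6.1) at the point $y+\mu$ with $x=y/2$. Minkowski's inequality gives
$$\bigl(\mathbb E\,\mathcal K(y+\mu)^2\bigr)^{1/2}\le(2\pi\eta)^{-1}e^{-|y|^2/4}.\tag{6.2}$$
Thus $\int|\mathcal K|$ has $L^2$ norm at most $2/\eta$. Taking expectations in (6.1) gives $\mathbb E\mathcal K(y)=\phi(y-\mu)$.

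The $L^1$ distance between $\mathcal K^+/\int\mathcal K^+$ and $\mathcal K$ is $2\int\mathcal K^-$. The total variation distance in the lemma is therefore at most $\mathbb E\int\mathcal K^-$.

Put $D=I-\sum_lw_lw_l^\top$. Each entry of $\sum_lw_lw_l^\top$ is compound Poisson, with jumps at most $\delta^2$ in absolute value and variance at most $2\delta^2$. By Bernstein's inequality, the event $D\succeq\eta I$ fails with probability at most $C\exp(-c\eta^2/\delta^2)$. By the Cauchy–Schwarz inequality, its failure contributes at most $C\eta^{-1}\exp(-c\eta^2/\delta^2)$ to $\mathbb E\int\mathcal K^-$. This is within the claimed bound.

Assume now that $D\succeq\eta I$, and put $\mathcal K_0(y)=\mathcal K(y+\sum_lw_l)$. For complex $v$ we have $|(1+v)e^{-v}|\le e^{|v|^2/2}$. The calculation leading to (6.2) then gives
$$|\mathcal K_0(y)|\le(2\pi\eta)^{-1}e^{-|y|^2/4}.\tag{6.3}$$

It remains to show that $\mathcal K_0$ is positive on a large disc. Define
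$$\mathcal E(z):=\prod_l(1+z\cdot w_l)\exp\{-z\cdot w_l+(z\cdot w_l)^2/2\}.$$
The same elementary inequality gives $|\mathcal E(x+i\omega)|\le e^{|x|^2}$. Let $\rho=(8\delta)^{-1/3}$. If $|z|\le\rho$, then $|z\cdot w_l|\le1/2$ for every $l$, and
$$|\log\mathcal E(z)|\le\sum_l|z\cdot w_l|^3\le\delta|z|^3\le1/8.$$
Hence $|\mathcal E(z)-1|\le1/4$ for $|z|\le\rho$.

Choosing $x=D^{-1}y$ in (6.1) gives
$$\mathcal K_0(y)=\phi_D(y)\,\mathbb E_\omega\,\mathcal E(x+i\omega),$$
where $\phi_D$ is the $\mathcal N(0,D)$ density and $\omega\sim\mathcal N(0,D^{-1})$. We have $\mathbb P(|\omega|>\rho/2)\le e^{-\eta\rho^2/8}$. If $|y|^2\le\eta^3\rho^2/16$, then $|x|^2\le\eta\rho^2/16$, and so
$$|\mathbb E_\omega\,\mathcal E(x+i\omega)-1|\le1/4+2e^{-\eta\rho^2/16}.$$
When $\eta\rho^2\ge16$, the right side is less than one. Then $\mathcal K_0$ is positive on this disc, and (6.3) yields
$$\int\mathcal K^-\le C\eta^{-1}\exp(-c\eta^3\rho^2).$$
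When $\eta\rho^2<16$, the same bound follows from (6.3) alone. $\square$
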